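# On Row Sufficient Generalized Linear Complementarity Problems of Fixed Coupling Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized linear complementarity problem (GLCP) is called row sufficient if, for every right-hand side, every KKT point of its associated quadratic program is a solution. We show that such a problem can be solved in polynomial time when $M$ is a given positive diagonal matrix plus a matrix of fixed rank, and $R$ has fixed rank. The numbers of noncomplementary variables and side constraints are arbitrary, and no monotonicity is assumed. Without row sufficiency the problem is NP-hard already for $M=I$ and $R$ of rank one. We also construct a row sufficient GLCP that cannot be completed to a strictly feasible LCP with a $P_0$-matrix. Finally, we show that replacing the diagonal matrix by positive definite $2\times2$ blocks makes the problem as hard as the whole row sufficient class, whose complexity remains open.

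**Key words.** Complementarity problems, row sufficiency, stationary points, polynomial complexity.

## 1. Introduction

The generalized linear complementarity problem (GLCP) of Júdice and Vicente [8] asks for vectors $u,z\in\mathbb R^n$, $y\in\mathbb R^m$ and $v\in\mathbb R^l$ satisfying

$$u=p+Mz+Ny,\qquad v=q+Rz+Sy,\qquad u,v,z,y\ge0, \tag{1}$$

and $u^Tz=0$. It is *feasible* if (1) has a solution. For $m=l=0$ it is the linear complementarity problem (LCP), for which we refer to [1]. A standard approach is to compute a Karush–Kuhn–Tucker (KKT) point of the quadratic program

$$\min\ u^Tz\quad\text{subject to (1)}. \tag{2}$$

Extending a theorem of Cottle, Pang and Venkateswaran [2], Júdice and Vicente gave a condition under which every KKT point of (2) solves the GLCP. They showed that their condition forces $R=0$, and that the GLCP is NP-hard when $M$ is positive semi-definite and $R$ has a single nonzero row. Mangasarian and Pang [13] gave a copositivity condition that allows $R\neq0$. Gowda [7] then characterized the data for which all KKT points are solutions for every right-hand side. Following him, we call such problems *row sufficient*.

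These results do not say whether row sufficiency makes the problem easy. Computing a KKT point of a quadratic program is CLS-complete in general [5]. Ye [18] obtained a polynomial algorithm under a monotonicity assumption, which again forces $R=0$ in (1). For the pure LCP, the interior-point bounds beyond the monotone case depend on a condition number, the handicap, which can be exponentially large [4, 10, 12].

In this paper we prove that row sufficiency by itself removes the NP-hardness from a natural class of problems with $R\ne0$. Let $D$ be a given diagonal matrix with positive diagonal, and suppose that

$$\operatorname{rank}\begin{bmatrix}M-D\\R\end{bmatrix}\le\rho. \tag{3}$$

We show that a row sufficient GLCP can then be solved, or shown to be infeasible, in time $(2n+1)^{2\rho}$ times a polynomial in the input length. Row sufficiency can be tested within the same bound. To our knowledge, no polynomial algorithm was known for this class.

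For the pure LCP, and more generally for fixed $m$, condition (3) with fixed $\rho$ gives a polynomial algorithm with no further hypothesis: one enumerates the cells of a hyperplane arrangement in fixed dimension. The difficulty comes from an unbounded number of variables $y$. In their presence, finding a solution is NP-hard for $M=I$ and $\rho=1$, even if the problem is solvable for every right-hand side. Our method uses linear programming and Brouwer's theorem to replace the space of the variables $y$ by polynomially many simplices of dimension at most $\rho$.

Section 2 contains the characterization of row sufficiency that we need, and Section 3 the algorithm. In Section 4 we show that row sufficient problems cannot in general be completed to pure LCPs with $P_0$-matrices. Section 5 examines the two hypotheses of the algorithm, and Section 6 states what remains open. In all complexity statements the data are rational and encoded in binary.

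## 2. Row Sufficient Problems

DEFINITION 1. The quadruple $(M,N,R,S)$ is *row sufficient* if, for all $p$ and $q$, every KKT point of (2) solves the GLCP. A GLCP with these matrices is then also called row sufficient.

We work in the space of the complementary variables and put

$$P=\{(z,u):\ u=p+Mz+Ny,\ \ q+Rz+Sy\ge0\ \text{ for some }y\ge0\}.$$

No signs are imposed on $z$ and $u$. Solving the GLCP amounts to finding $(z,u)\in P$ with $z,u\ge0$ and $u^Tz=0$, since $y$ can then be recovered by linear programming.

Let $C$ be the polyhedral cone obtained from $P$ by taking $p=0$ and $q=0$. Then $P+C\subseteq P$. By Farkas' lemma, the dual cone of $C$ is

$$K=\{(a,c):\ a=R^T\lambda-M^Tc,\ \ N^Tc\ge S^T\lambda\ \text{ for some }\lambda\ge0\}.$$

We call $(a,c)\in K$ a *violation* if $a_ic_i\ge0$ for all $i$, and $a_i>0$, $c_i>0$ for at least one $i$.

The equivalence of (i) and (ii) below is a form of Gowda's characterization [7], and (iii) is its dual. We include the short proof.

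THEOREM 1. *The following statements are equivalent.*

(i) *$(M,N,R,S)$ is row sufficient.*

(ii) *There is no violation.*

(iii) *For every $J\subseteq\{1,\dots,n\}$ there is $(z,u)\in C$ such that*

$$z_i,u_i\ge0\ \ (i\notin J),\qquad z_i,u_i\le0,\ \ z_i+u_i\le-1\ \ (i\in J). \tag{4}$$

*Proof.* Let $\mu$ and $\lambda$ be the multipliers of $u\ge0$ and $v\ge0$ in (2). Put $c=z-\mu$ and $a=R^T\lambda-M^Tc$. The KKT conditions consist of (1) and

$$0\le z\perp u-a\ge0,\qquad 0\le u\perp z-c\ge0, \tag{5}$$

$$0\le y\perp N^Tc-S^T\lambda\ge0,\qquad 0\le v\perp\lambda\ge0. \tag{6}$$

At a KKT point, (6) gives $(a,c)\in K$, and (5) leaves three cases for each $i$:

- if $z_i,u_i>0$, then $a_i=u_i>0$ and $c_i=z_i>0$;
- if exactly one of $z_i,u_i$ is positive, then $a_ic_i=0$;
- if $z_i=u_i=0$, then $a_i,c_i\le0$.

Hence a KKT point that is not a solution yields a violation.

Conversely, let $(a,c)$ be a violation, with associated vector $\lambda$. Take $z=\max(c,0)$, $u=\max(a,0)$, $y=0$, $p=u-Mz$ and $q=-Rz$. Then (1), (5) and (6) hold, and $u^Tz>0$. Thus (i) and (ii) are equivalent.

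Let $(a,c)$ be a violation and put $J=\{i:a_i+c_i>0\}$. Then $a_i,c_i\ge0$ on $J$ and $a_i,c_i\le0$ elsewhere. Every solution of (4) therefore has $a^Tz+c^Tu<0$, and so lies outside $C$.

Conversely, suppose that (4) has no solution in $C$. By Farkas' lemma there are $(a,c)\in K$ and numbers $\theta_i\ge0$ $(i\in J)$, not all zero, such that $a_i,c_i\le0$ for $i\notin J$ and $a_i,c_i\ge\theta_i$ for $i\in J$. This is a violation. □

## 3. A Polynomial Algorithm for Fixed Coupling Rank

Throughout this section $D=\operatorname{diag}(d_1,\dots,d_n)$, with all $d_i>0$, is part of the input.

DEFINITION 2. The *coupling rank* $\rho$ of the GLCP with respect to $D$ is the dimension of the linear hull of $\{a+Dc:(a,c)\in K\}$.

Since $a+Dc=R^T\lambda-(M-D)^Tc$, the coupling rank is at most the rank in (3).

Let $H\in\mathbb Q^{\rho\times n}$ be a matrix whose rows form a basis of this linear hull. It can be computed in polynomial time. Linear programming identifies those inequalities among $\lambda\ge0$, $N^Tc\ge S^T\lambda$ that always hold with equality. These equalities define the linear hull of the admissible pairs $(c,\lambda)$, and Gaussian elimination gives its image.

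For $x=(z,u)$ define $g(x)\in\mathbb R^n$ by

$$g_i(x)=\min\{z_i,\ u_i/d_i\}.$$

The first lemma replaces the $n$ complementarity conditions by $\rho$ equations.

LEMMA 1. *Let $x=(z,u)\in P$ and $g=g(x)$. If $Hg=0$, then $(z-g,\ u-Dg)$ solves the GLCP.*

*Proof.* For every $(a,c)\in K$ we have $a^Tg+c^TDg=(a+Dc)^Tg=0$. Since $C$ is the dual cone of $K$, it contains $-(g,Dg)$. Hence $(z-g,u-Dg)\in P$. This point is nonnegative and complementary by the definition of $g$. □

The second lemma gives the classical tiling of the zonotope $Z=\{Hs:s\in[0,1]^n\}$ by parallelotopes (see [15]). A *basis* is a set $B$ of $\rho$ indices for which the submatrix $H_B$ is nonsingular.

LEMMA 2. *For each basis $B$ one can compute in polynomial time a face $F_B$ of $[0,1]^n$, with free coordinates $B$, such that $H$ maps $F=\bigcup_BF_B$ homeomorphically onto $Z$.*

*Proof.* For $\xi\in Z$ and $\varepsilon>0$ consider the linear program

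$$\min\Big\{\sum_i\varepsilon^is_i:\ Hs=\xi,\ s\in[0,1]^n\Big\}. \tag{7}$$

Write $H_j$ for the $j$-th column of $H$. The reduced cost of $j\notin B$ is

$$r_j^B(\varepsilon)=\varepsilon^j-\sum_{i\in B}(H_B^{-1}H_j)_i\,\varepsilon^i .$$

This polynomial is not zero. Define $F_B$ by setting $s_j=0$ if its nonzero coefficient of lowest degree is positive, and $s_j=1$ otherwise. Fix $\varepsilon$ so small that every $r_j^B(\varepsilon)$ has the sign of that coefficient.

On the feasible set of (7), the objective equals a constant plus $\sum_{j\notin B}r_j^B(\varepsilon)s_j$. A feasible point of $F_B$ is therefore the unique optimal solution. On the other hand, (7) has an optimal basis $B$, and the corresponding basic solution lies in $F_B$. Thus $H$ is a continuous bijection from the compact set $F$ onto $Z$. □

Let $\mathcal J$ be the family of sets whose incidence vectors are vertices of the faces $F_B$. It has at most $(2n)^\rho$ members. For any set $J$ consider the linear system

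$$L(J):\qquad (z,u)\in P,\qquad z_i,u_i\ge0\ \ (i\notin J),\qquad z_i+u_i\le0\ \ (i\in J).$$

The system $L(\emptyset)$ expresses feasibility of the GLCP.

Suppose that a solution $x^J$ of $L(J)$ has been chosen for each $J\in\mathcal J$. For a basis $B$ and an ordering $(i_1,\dots,i_\rho)$ of it, let $J_0$ be the set of coordinates fixed at $1$ on $F_B$, and let $J_k=J_0\cup\{i_1,\dots,i_k\}$. We call

$$\operatorname{conv}\{x^{J_0},\dots,x^{J_\rho}\}\subseteq P$$

a *test simplex*. Its generating points need not be affinely independent. There are at most $n^\rho$ test simplices.

LEMMA 3. *If $L(J)$ is solvable for every $J\in\mathcal J$, then, for any choice of the points $x^J$, some test simplex contains a point $x$ with $Hg(x)=0$.*

*Proof.* For $s\in F$ and $0\le\theta<1$, the set $J(s,\theta)=\{i:s_i>\theta\}$ belongs to $\mathcal J$. Interpolating as in the Lovász extension [11], put

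$$x(s)=\int_0^1x^{J(s,\theta)}\,d\theta .$$

This map is continuous on $F$. If $s\in F_B$, then $x(s)$ lies in the test simplex obtained by ordering $B$ by decreasing values of $s_i$.

If $s_i=0$, every point in the integral satisfies $z_i,u_i\ge0$. If $s_i=1$, every such point satisfies $z_i+u_i\le0$. These inequalities pass to $x(s)$, so

$$s_i=0\ \Rightarrow\ g_i(x(s))\ge0,\qquad s_i=1\ \Rightarrow\ g_i(x(s))\le0. \tag{8}$$

Let $s(\cdot):Z\to F$ be the inverse of the homeomorphism of Lemma 2, and put $\Phi(\xi)=Hg(x(s(\xi)))$. By Brouwer's theorem, the map sending $\xi$ to the Euclidean projection of $\xi+\Phi(\xi)$ onto $Z$ has a fixed point $\bar\xi$. Write $\bar s=s(\bar\xi)$, $\bar g=g(x(\bar s))$ and $\eta=H\bar g$.

The fixed point property says that $\eta^T\xi\le\eta^T\bar\xi$ for all $\xi\in Z$. Thus $\bar s$ maximizes $(H^T\eta)^Ts$ over the cube. Consequently $\bar s_i=1$ when $(H^T\eta)_i>0$, and $\bar s_i=0$ when $(H^T\eta)_i<0$. By (8),

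$$\|\eta\|^2=\sum_i(H^T\eta)_i\,\bar g_i\le0 ,$$

so $H\bar g=0$. □

We can now state the main result. The last step of its proof enumerates cells in fixed dimension, as is done for market equilibria in [3].

THEOREM 2. *Let a GLCP have coupling rank $\rho$ with respect to a given positive diagonal matrix $D$. In time $(2n+1)^{2\rho}$ times a polynomial in the input length, one can*

(i) *find a solution, or show that the GLCP is infeasible, or find a violation;*

(ii) *decide whether $(M,N,R,S)$ is row sufficient.*

*In particular, for fixed $\rho$, feasible row sufficient problems are solved in polynomial time.*

*Proof.* We use a standard fact: $n$ affine functions on $\mathbb R^\rho$ take at most $(2n+1)^\rho$ sign vectors in $\{+,0,-\}^n$. Indeed, the maximum number $f(n,\rho)$ satisfies $f(n,\rho)\le f(n-1,\rho)+2f(n-1,\rho-1)$. By inserting the functions one at a time, these vectors can be listed with $O(n(2n+1)^\rho)$ linear programs.

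(i) If $L(\emptyset)$ has no solution, the GLCP is infeasible. Otherwise compute $H$ and $\mathcal J$, and solve $L(J)$ for each $J\in\mathcal J$.

Suppose that some $L(J)$ has no solution. Then (4) has no solution in $C$ for this $J$, because adding a large multiple of one to a solution of $L(\emptyset)$ would solve $L(J)$. As in the proof of Theorem 1, a Farkas certificate for (4) is a violation.

Suppose now that all the systems are solvable, and choose solutions $x^J$ of polynomial encoding length. Parametrize each test simplex by its $\rho$ free barycentric coordinates, and list the sign vectors of the $n$ affine functions $d_iz_i-u_i$. On the closure of the region belonging to one sign vector, $g$ is affine. One linear program therefore decides whether $Hg=0$ has a solution in that part of the simplex. By Lemma 3 at least one of these programs is feasible, and Lemma 1 turns its solution into a solution of the GLCP.

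Apart from the computation of $H$, we have solved $O(n(2n+1)^{2\rho})$ linear programs of polynomial size.

(ii) List the sign vectors of $H^T\eta$ for $\eta\in\mathbb R^\rho$. For each of them, test whether (4) has a solution in $C$ for $J=\{i:(H^T\eta)_i>0\}$. If the quadruple is row sufficient, all tests succeed by Theorem 1.

Otherwise there is a violation $(a,c)$, and $a+Dc=H^T\eta$ for some $\eta$. Since $a_ic_i\ge0$, the corresponding set is $J=\{i:a_i+c_i>0\}$. The proof of Theorem 1 shows that the test fails for this set. □

For unrestricted $\rho$, testing row sufficiency is co-NP-complete already for the pure LCP [17]. Note also that the algorithm finds a solution whenever $L(\emptyset)$ and the systems $L(J)$, $J\in\mathcal J$, are solvable for the given $p$ and $q$, whether or not the problem is row sufficient.

The following special case concerns a fixed number of piecewise linear equations in arbitrarily many constrained unknowns. Absolute values are taken componentwise.

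COROLLARY 1. *Let $Y=\{y\ge0:q+Sy\ge0\}$ and $Y_0=\{y\ge0:Sy\ge0\}$. Let $A$ and $G$ have a fixed number $k$ of rows. Suppose that $(A+G\Theta N)Y_0=\mathbb R^k$ for every diagonal matrix $\Theta$ with entries in $[-1,1]$. Then in polynomial time one can solve*

$$Ay+G\,|p+Ny|=b,\qquad y\in Y,$$

*or show that no solution exists.*

*Proof.* The system is the GLCP with $u=p+z+Ny$ and side constraints $y\in Y$, $Ay+G(z+u)=b$. Take $D=I$. If $(a,c)\in K$, then by Farkas' lemma there is $\eta\in\mathbb R^k$ such that

$$\tfrac12(a+c)=G^T\eta,\qquad \eta^TAy+\tfrac12(a-c)^TNy\le0\quad\text{for all }y\in Y_0 .$$

Hence $\rho\le k$.

If $(a,c)$ were a violation, we would have $\eta\ne0$ and $|a_i-c_i|\le|a_i+c_i|$ for all $i$. Then $\frac12(a-c)=\Theta G^T\eta$ for an admissible $\Theta$, so $\eta^T(A+G\Theta N)y\le0$ on $Y_0$. This contradicts the hypothesis. The problem is therefore row sufficient, and Theorem 2 applies. □

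## 4. Limits of the Reduction into a Pure LCP

If $R=0$ and $M$ is row sufficient, fixing $y$ at a feasible value leaves a pure LCP with matrix $M$. One might hope that every row sufficient GLCP contains a row sufficient LCP in a similar way, for example after letting $y$ depend linearly on $z$ or adding new complementary pairs. We show that this is false.

DEFINITION 3. An LCP $\hat u=\hat q+\hat M\hat z$ of order at least $n$ is a *completion* of a GLCP if it has a point with $\hat z,\hat u>0$, and the first $n$ pairs of each of its feasible points form an element of $P$.

Every solution of a completion gives a solution of the GLCP.

Recall from [1] that $Q$ is a $P_0$-matrix if and only if each $h\ne0$ has an index $i$ with $h_i\ne0$ and $h_i(Qh)_i\ge0$. This class contains all row sufficient matrices and is closed under taking principal submatrices.

THEOREM 3. *There is a row sufficient quadruple with $n=9$ and $M=I$ whose cone $C$ contains the graph $\{(h,Qh):h\in\mathbb R^9\}$ of no $P_0$-matrix $Q$. For $q=0$ and every $p$, the GLCP is solvable but has no completion, of any order, with a $P_0$-matrix.*

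*Proof.* We start from the sign pattern

$$(\sigma_{rj})=\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},$$

which forces full row rank, as in the theory of sign solvability [9]. For $x\in\mathbb R^4$ put

$$t_r=\sum_j\sigma_{rj}x_j,\qquad \ell_{rj}=6\sigma_{rj}x_j+t_r .$$

For each row $r$, split $\{1,2,3,4\}$ into two couples, each containing one positive and one negative entry of that row. Introduce a variable $w_{rA}$ for each couple $A$. A row with couples $A=\{j,k\}$ and $A'=\{j',k'\}$ contributes the three pairs

$$(w_{rA}-\ell_{rj},\ w_{rA}-\ell_{rk}),\qquad(w_{rA'}-\ell_{rj'},\ w_{rA'}-\ell_{rk'}),\qquad(w_{rA},\ w_{rA'}). \tag{9}$$

The nine pairs define a linear map $\omega=(x,w)\mapsto(z,u)=(T_1\omega,T_2\omega)$ on $\mathbb R^{10}$. If all pairs vanish, then $w=0$ and $\ell=0$. Since $\sum_j\ell_{rj}=10t_r$, this gives $x=0$. The image $V$ therefore has dimension $10$.

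Write $\omega$ as a difference of two nonnegative vectors, which together form $y$, and consider

$$u=p+z+(T_2-T_1)\omega,\qquad z-T_1\omega\ge0,\qquad T_1\omega-z\ge0 .$$

This GLCP has $M=I$, $q=0$, $C=V$ and $P=(0,p)+V$.

*Row sufficiency.* Prescribe a sign for each of the nine pairs, and let $\tau_r$ be the sign prescribed for the third pair of row $r$. Every vector in $\{\pm1\}^3$ is, up to sign, a column of $(\sigma_{rj})$. Hence some signed unit vector $x=\pm e_j$ gives $t_r=\tau_r$ for all $r$. Then each $\ell_{rk}$ equals $\tau_r$ or $7\tau_r$.

One of the numbers $\tau_r/2$ and $8\tau_r$ lies above both of these values, and the other lies below both. Choosing each $w_{rA}$ from these two numbers, we give both entries of every pair the prescribed strict sign. After scaling, Theorem 1(iii) holds. In particular $V$ contains a positive vector, so the GLCP is feasible, and hence solvable, for every $p$.

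*No $P_0$-graph.* Let $e$ be the vector of ones. For $j\in\{1,2,3,4\}$ and $0\le\theta\le5$, define $\omega^j(\theta)$ by

$$x=e-\theta e_j,\qquad w_{rA}=\begin{cases}-4\theta\sigma_{rj},&j\in A,\\ \theta\sigma_{rj}/10,&j\notin A.\end{cases}$$

Here $\ell_{rj}=(6-7\theta)\sigma_{rj}$, and $\ell_{rk}=6\sigma_{rk}-\theta\sigma_{rj}$ for $k\ne j$. The pairs (9) behave as follows.

- If $j\in A$, then $w_{rA}$ is the mean of the two values $\ell_{rk}$, $k\in A$. The entries of that pair are negatives of each other.
- If $j\notin A$, the entries are $\frac{11}{10}\theta\sigma_{rj}\pm6$, which have strictly opposite signs.
- The entries of the third pair have strictly opposite signs for $\theta>0$, and both vanish for $\theta=0$.

Thus the image $(z,u)$ of every $\omega^j(\theta)$ satisfies

$$z\ne0,\qquad z_iu_i<0\ \text{ whenever }z_i\ne0. \tag{10}$$

The four segments $\omega^j(\cdot)$ start at the same point $\omega^0=(e,0)$. The signs in each couple sum to zero, so

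$$\omega^0+\sum_{j=1}^4\omega^j(5)=0 .$$

No linear functional can have one strict sign at all five of these points. Every linear functional therefore vanishes somewhere on the four segments. It follows that every $9$-dimensional subspace of $V$ contains a vector satisfying (10), and so is not the graph of a $P_0$-matrix.

*No completion.* Suppose that a completion has a $P_0$-matrix $\hat M$, with leading $9\times9$ block $Q$. Small changes of the first nine coordinates of a strictly feasible $\hat z$ preserve feasibility. Hence $(h,Qh)\in P-P=V$ for all small $h$, and so for all $h$. This is a contradiction. □

The theorem concerns reductions that keep the original pairs and constraints. It does not exclude arbitrary polynomial-time reductions.

## 5. Complexity of the GLCP without the Hypotheses

We first show that row sufficiency cannot be weakened in Theorem 2 to solvability for all right-hand sides, unless P = NP. The proof is a homogeneous version of the familiar hardness argument for norm maximization over a polyhedron (compare [14]).

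THEOREM 4. *Finding a solution of the GLCP is NP-hard even if $M=I$, the matrix $R$ has a single nonzero row, and the problem is solvable for all $p$ and $q$.*

*Proof.* Take a formula with $n\ge2$ variables and three literals in each clause. Let $y=(x^+,x^-,\tau)\ge0$ and $x=x^+-x^-\in\mathbb R^n$. For a clause $\Gamma$, let $\Gamma(x)$ be the sum of $x_j$ over its positive literals and of $-x_j$ over its negative literals. Consider the GLCP with $u=z+x$ and side constraints

$$\pm x_j\le(2n+1)\tau,\qquad \Gamma(x)\ge-(2n+1)\tau,\qquad \tau\ge1,$$

$$\sum_j(2z_j+x_j)\ge(2n^2-1)\tau .$$

Only the last constraint contains $z$.

At a solution, $2z_j+x_j=z_j+u_j=|x_j|$. Therefore

$$|x_j|\ge\big(2n^2-1-(n-1)(2n+1)\big)\tau=n\tau .$$

A clause falsified by the signs of $x$ would have $\Gamma(x)\le-3n\tau<-(2n+1)\tau$. Hence these signs satisfy the formula.

Conversely, given a satisfying assignment, choose $\bar y$ with $\tau=1$ and $x_j=\pm2n$ accordingly, and put $\bar z=\max(-N\bar y,0)$. Then $R\bar z+S\bar y>0$. For arbitrary $p$ and $q$, take $y=t\bar y$ and $z=\max(-p-Ny,0)$. The vectors $z$ and $u$ are nonnegative and complementary, and $v=t(R\bar z+S\bar y)+O(1)$ is nonnegative for large $t$.

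Thus satisfiable formulas give instances of the stated kind. A polynomial algorithm for these instances, run up to its time bound and followed by a check of its output, would decide satisfiability. □

Next we show that $D$ cannot be replaced by a positive definite matrix close to $I$ without settling the whole row sufficient class.

THEOREM 5. *Fix a rational $\varepsilon\in(0,1]$. Solving a row sufficient GLCP reduces in polynomial time to solving a row sufficient GLCP in which $R$ has a single nonzero row and $M$ is block diagonal with the positive definite blocks*

$$\begin{bmatrix}1&0\\-\varepsilon&1\end{bmatrix}.$$

*Proof.* Introduce $n$ new complementary pairs $(z',u')$ and a free noncomplementary vector $\zeta\in\mathbb R^n$, written as a difference of nonnegative vectors. Consider

$$u=p+z+(M-I)\zeta+Ny,\qquad u'=z'-\varepsilon z+\varepsilon\zeta,$$

$$q+R\zeta+Sy\ge0,\qquad -e^T(2z'-\varepsilon z+\varepsilon\zeta)\ge0 .$$

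After the pairs are reordered, the matrices have the required form. The last constraint says that $e^T(z'+u')\le0$. At a feasible point we thus have $z'=u'=0$ and $\zeta=z$. The two problems therefore have the same feasible triples $(z,u,y)$ and the same solutions.

It remains to check Theorem 1(iii) for a set $J$ of old pairs and a set $J'$ of new pairs. Take a solution $(z,u)\in C$ of (4) for $J$, together with its vector $y$. Put $\zeta=z$. Put $z'_i=u'_i=-1$ for $i\in J'$, and $z'_i=u'_i=0$ otherwise. These vectors satisfy the new constraints with $p=0$ and $q=0$, and have the required signs. □

A polynomial algorithm for the problems of Theorem 5 would solve every LCP with a P-matrix, and hence simple stochastic games [6], in polynomial time. The existence of such an algorithm for the P-matrix LCP is a long-standing open problem [12].

## 6. Concluding Remarks

We have shown that the exact condition under which KKT points solve the GLCP for all right-hand sides also yields a polynomial algorithm, provided the coupling rank with respect to a given positive diagonal matrix is fixed. Without this condition the same class is NP-hard. We have also shown that the condition is strictly more general than the existence of a row sufficient completion of the kind available when $R=0$.

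We have not determined the complexity of all row sufficient problems. By Theorem 5, this question is already present in full for a positive definite $M$ and a single nonzero row of $R$.

Two narrower questions also remain open. The first is whether the bound of Theorem 2(i) can be improved to a function of $\rho$ times a polynomial. The second is whether row sufficiency gives a polynomial algorithm for every positive semi-definite $M$ when the number of variables $y$ is fixed. Without row sufficiency that case is NP-hard, since it includes bilevel linear programs with one upper-level variable [16].
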